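# The quantum limit of parametric feedback cooling of Gaussian oscillators with inefficient detectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric feedback cools a monitored oscillator by modulating its trap without displacing it. We determine the quantum limit of this method for frictionless oscillators in Gaussian states, monitored with efficiency $\eta$. Under every causal feedback through a homogeneous quadratic Hamiltonian, the long-run second moments of one oscillator about the trap center obey the Robertson–Schrödinger relation with $\hbar^2/(2\eta)$ in place of $\hbar^2/4$. Averages are weighted by the measurement strength when it varies. With a position detector, the infimum of the mean phonon number is exactly $1/\sqrt{2\eta}-1/2$, which is the limit of force feedback at half the efficiency. Arbitrarily shallow stiffness modulation approaches this value if the detector is pulsed. We also obtain the exact limit for $n$ identical position-monitored oscillators with controlled quadratic couplings. For constant weak monitoring and shallow modulation, we locate the limit between $0.79/\sqrt\eta-1/2$ and $0.80/\sqrt\eta-1/2$. Finally, for non-Gaussian states and anharmonic parity-preserving feedback, constant position monitoring leaves at least $3/(2\sqrt5)-1/2$ phonons on average. This last bound is sharp for ideal detection and pure initial states.

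## I. INTRODUCTION

Continuous measurement and feedback can now hold a mechanical oscillator near its ground state [1]–[3]. The experiments that achieve this apply a force computed from the measurement record. The limit of such *force feedback* is known from linear-quadratic theory: with detection efficiency $\eta$, the mean phonon number can approach $1/(2\sqrt\eta)-1/2$ [1], [4].

The other standard method for levitated particles is *parametric feedback*, which modulates the stiffness of the trap [5], [6]. Here the control multiplies the state, and linear-quadratic theory does not apply. Particular feedback laws were modeled or optimized numerically in [7]–[9]. For the law simulated in [8], an occupation below one required an efficiency above forty percent. Manikandan and Qvarfort [10] asked whether parametric feedback alone can reach the ground state, and what its quantum limits are. They obtained about $0.83$ phonons with a protocol based on repeated heterodyne measurements. We are not aware of an earlier quantum bound that holds for all parametric feedback laws and separates them from force feedback.

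This paper answers that question for continuous monitoring. The results for one position-monitored oscillator are listed below. The first three rows concern Gaussian states.

| Feedback | Detector | Infimum of the mean energy, in units of $\hbar\omega$ |
|---|---|---|
| Any homogeneous quadratic Hamiltonian | Any constant strength | $1/\sqrt{2\eta}$ (Theorems 1, 2) |
| Arbitrarily shallow stiffness modulation | Pulsed, with strength-weighted averages | $1/\sqrt{2\eta}$ (Theorems 1, 3) |
| Shallow stiffness modulation | Constant and weak | Asymptotically between $0.79/\sqrt\eta$ and $0.80/\sqrt\eta$ (Theorem 4) |
| Any parity-preserving unitary control | Any constant strength | At least $3/(2\sqrt5)$, with equality for $\eta=1$ and pure initial states (Theorem 5) |

In the Gaussian setting, giving up the force therefore costs exactly a factor of two in efficiency. Even an ideal detector leaves $(\sqrt2-1)/2\approx0.207$ phonons. An occupation below one is attainable if and only if $\eta>2/9$.

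Our starting point is the work of Sabbagh, Movilla Miangolarra and Georgiou [11]. Extending [12], they showed that detectors of common efficiency $\eta$ drive the purity to $\sqrt\eta$ whatever their strengths, and they proposed regulating the Hamiltonian together with the detectors. The same rigidity of the purity was later shown under time-varying measurement angles [13]. We use the fact that parametric control has no direct effect on a second quantity, the size of the mean relative to the covariance. Its long-run balance produces the factor of two.

The way we exploit this balance is the verification method of ergodic control [14]. The optimal protocol makes the relevant quantity evolve almost deterministically, as in Jacobs' rapid purification of a qubit [15]. Parity was identified as an obstacle to feedback cooling in [16], where the measured observable is even. Here it is odd.

Section II sets up the model, and Section III derives the dynamics of the two invariants. Section IV proves the limits and constructs feedback laws that approach them.

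## II. Background and stochastic model

We first recall Gaussian states and their evolution under monitoring; see [4], [11], [17]. We then specify the admissible controls and the cost. Throughout, $\hbar=m=\omega=1$.

### A. Oscillators and Gaussian states

For $n$ oscillators, let $\hat Z=(\hat X_1,\dots,\hat X_n,\hat P_1,\dots,\hat P_n)^\top$, so that
$$[\hat Z_j,\hat Z_l]=iJ_{jl},\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.$$
Energy always refers to the nominal trap $\hat H_0=\frac12\hat Z^\top\hat Z$. A Gaussian state with mean $\mu$ and covariance $\Sigma$ has second moments and energy
$$M=\Sigma+\mu\mu^\top,\qquad E=\tfrac12\operatorname{tr}M .$$
Its phonon number is $E-n/2$.

A real matrix $S$ is symplectic if $SJS^\top=J$. By Williamson's theorem,
$$\Sigma=SDS^\top,\qquad D=\operatorname{diag}(\nu_1,\dots,\nu_n,\nu_1,\dots,\nu_n),$$
with $S$ symplectic and $\nu_l\ge1/2$. We write $e_1,\dots,e_n,f_1,\dots,f_n$ for the columns of $S$, and mark their position and momentum halves by superscripts. Then
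$$1=e_l^\top Jf_l\le |e_l^x||f_l^p|+|e_l^p||f_l^x|. \tag{1}$$

### B. Continuous monitoring

Each $\hat Z_j$ is monitored with strength $g_tk_j$ and efficiency $\eta\in(0,1]$. In the normalization of [11], the conditional state obeys
$$d\rho=-i[\hat H_t,\rho]dt-\sum_j\frac{g_tk_j}{8}[\hat Z_j,[\hat Z_j,\rho]]dt+\sum_j\frac{\sqrt{\eta g_tk_j}}{2}\big(\hat Z_j\rho+\rho\hat Z_j-2\langle\hat Z_j\rangle\rho\big)dW^j, \tag{2}$$
where $W$ is a standard Brownian motion.

Let $K=\operatorname{diag}(k_j)$, and let $I_x$ and $I_p$ be the projections onto positions and momenta. We assume $K\ge kI_x$ for some $k>0$. *Position monitoring* means $K=kI_x$. The *gate* $g_t\ge0$ lets the strength vary, and constant monitoring is the case $g\equiv1$. Friction is neglected. Under position monitoring, additional white force noise can be absorbed into $k$ and $\eta$.

### C. Parametric feedback and its cost

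A *parametric feedback* is a Hamiltonian $\hat H_t=\frac12\hat Z^\top G_t\hat Z$, with $G_t$ real and symmetric, together with a gate. Both processes are locally integrable and progressively measurable in a filtration for which $W$ is a Brownian motion. They may thus depend on the whole past record and on independent randomness. No bound is imposed on $G_t$. *Stiffness modulation of depth $\varepsilon$* is the special case
$$n=1,\qquad \hat H_t=\tfrac12\hat P^2+\tfrac12(1+u_t)\hat X^2,\qquad |u_t|\le\varepsilon .$$

Except in Section IV-E, the initial state is an arbitrary Gaussian state. It then remains Gaussian. With
$$\nu:=\frac1{2\sqrt\eta},$$
its moments satisfy
$$\begin{aligned}d\mu&=JG_t\mu\,dt+\sqrt{\eta g_t}\,\Sigma K^{1/2}dW,\\ \dot\Sigma&=JG_t\Sigma+\Sigma(JG_t)^\top+\eta g_t\big(\nu^2JKJ^\top-\Sigma K\Sigma\big).\end{aligned} \tag{3}$$

We require $\tau_T:=\int_0^Tg_t\,dt\to\infty$ almost surely, and write
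$$\bar F_T=\frac1{\tau_T}\int_0^TF_t\,g_t\,dt$$
for the average of a process $F$. For constant monitoring this is the usual time average. In general, the weight ensures that switching off the detector, the only source of heating, earns no credit. The cost of a feedback is
$$\mathcal E=\limsup_{T\to\infty}\mathbb E\,\bar E_T .$$
By Fatou's lemma, an almost sure lower bound on $\liminf\bar E_T$ is also a lower bound on $\mathcal E$.

## III. Dynamics of the symplectic invariants

The Hamiltonian terms in (3) act by $(\mu,\Sigma)\mapsto(S\mu,S\Sigma S^\top)$ with $S$ symplectic. They preserve the numbers $\nu_l$, and also
$$r:=\mu^\top\Sigma^{-1}\mu .$$
Only the measurement can change these quantities.

### A. The covariance

Call a state *settled* if $D=\nu I$. For one oscillator, this means that its purity is $\sqrt\eta$. The next statement extends the convergence of the purity in [11], [13] to our setting. Put $x_l=\nu^2/\nu_l^2$ and
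$$\Psi=\frac{\nu^2}{2}\operatorname{tr}(\Sigma^{-1}J\Sigma^{-1}J^\top)+\ln\det(\Sigma/\nu)-n=\sum_l(x_l-1-\ln x_l).$$

**Proposition 1.** *Under any parametric feedback,*
$$\dot\Psi\le-\frac{k\,g_t}{4\operatorname{tr}\Sigma}\,\Psi . \tag{4}$$
*In particular, $D_t\to\nu I$ on every path with $\liminf\bar E_T<\infty$.*

*Proof.* The Hamiltonian terms leave $\Psi$ unchanged. The gradient of $\Psi$ is
$$\Sigma^{-1}-\nu^2\Sigma^{-1}J\Sigma^{-1}J^\top\Sigma^{-1}=S^{-\top}(D^{-1}-\nu^2D^{-3})S^{-1}.$$
With $K'=S^\top KS$, the identity $S^{-1}J=JS^\top$ gives
$$S^{-1}(\nu^2JKJ^\top-\Sigma K\Sigma)S^{-\top}=\nu^2JK'J^\top-DK'D .$$
Since $J$ commutes with $D$,
$$\dot\Psi=-\eta g_t\sum_l\nu_l(x_l-1)^2\big(e_l^\top Ke_l+f_l^\top Kf_l\big).$$
By (1) and the Cauchy–Schwarz inequality,
$$|e_l^x|^2+|f_l^x|^2\ge\big(|e_l^p|^2+|f_l^p|^2\big)^{-1}\ge\nu_l/\operatorname{tr}\Sigma .$$
Now (4) follows from $\eta\nu_l^2=1/(4x_l)$ and $(x-1)^2/x\ge x-1-\ln x$. For the last claim, Cauchy–Schwarz gives $\int_0^Tg_t\,dt/\operatorname{tr}\Sigma_t\ge\tau_T/(2\bar E_T)$, which is unbounded. ∎

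### B. The mean

Let $\tilde\mu=\nu J\Sigma^{-1}\mu$. Itô's formula and (3) give
$$dr=\eta g_t\big(\operatorname{tr}(K\Sigma)+\mu^\top K\mu-\tilde\mu^\top K\tilde\mu\big)dt+2\sqrt{\eta g_t}\,\mu^\top K^{1/2}dW .$$
For one settled oscillator under position monitoring, this becomes
$$dr=\lambda_t(1+a^2-b^2)\,dt+2\sqrt{\lambda_t}\,a\,dW,$$
where $\lambda_t=\eta kg_t\Sigma_{xx}$, $a=\mu^x/\sqrt{\Sigma_{xx}}$ and $b^2=r-a^2$. The drift is positive whenever $r<1$, so the controller cannot keep the mean at the origin. It could still try to profit from the noise, or from rare episodes of strong squeezing. To rule this out, we track nonlinear functions of $r$.

Let $w\in C^1[0,\infty)$ and $V(r)=\int_0^rw$. Then
$$dV(r)=\eta g_t\operatorname{tr}(KN)\,dt+2\sqrt{\eta g_t}\,w(r)\,\mu^\top K^{1/2}dW, \tag{5}$$
where
$$N(\mu,\Sigma)=w\,\Sigma+(w+2w')\,\mu\mu^\top-w\,\tilde\mu\tilde\mu^\top .$$
Like $M$, this matrix is covariant under symplectic maps:
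$$N(S\mu,S\Sigma S^\top)=S\,N(\mu,\Sigma)\,S^\top . \tag{6}$$

For a settled state, $S$ may be multiplied on the right by any orthogonal symplectic matrix. These matrices act transitively on spheres, so we may take $\mu=\sqrt{\nu r}\,e_1$. Then $\tilde\mu=-\sqrt{\nu r}\,f_1$. Writing $\Xi=\sum_{l\ge2}(e_le_l^\top+f_lf_l^\top)$, we get
$$\begin{aligned}M&=\nu\big[(1+r)e_1e_1^\top+f_1f_1^\top+\Xi\big],\\ M+N&=\nu\big[\alpha\,e_1e_1^\top+\beta\,f_1f_1^\top+(1+w)\,\Xi\big],\end{aligned} \tag{7}$$
where
$$\alpha=(1+r)(1+w)+2rw',\qquad \beta=1+(1-r)w . \tag{8}$$

For a general state, put $\Sigma^\circ=\nu SS^\top$. This is the matrix geometric mean of $\Sigma$ and $\nu^2J\Sigma^{-1}J^\top$, so it is a continuous function of $\Sigma$ alone. Let $M^\circ$ and $N^\circ$ be the values of $M$ and $N$ at the settled state $(\mu,\Sigma^\circ)$.

**Proposition 2.** *Let $w\in C^1[0,\infty)$ have compact support. Under any parametric feedback, almost surely, along every sequence $T\to\infty$ on which $\bar E_T$ is bounded,*
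$$\operatorname{tr}(K\bar N_T)\to0,\qquad \bar M_T-\bar M^\circ_T\to0,\qquad \bar N_T-\bar N_T^\circ\to0 .$$

*Proof.* The local martingale in (5) has quadratic variation at most a constant times $\tau_T\bar E_T$. Almost surely, a continuous local martingale either converges or is of smaller order than its quadratic variation. Along the sequence it is therefore $o(\tau_T)$. Since $V$ is bounded, the first limit follows from (5).

By Proposition 1, $D_t\to\nu I$. The function $N(z,D)$ is continuous, and for $D$ near $\nu I$ it vanishes when $z$ lies outside a fixed ball. Hence $N(z,D_t)\to N(z,\nu I)$ uniformly in $z$. By (6) and $\|S\|^2\le2\operatorname{tr}\Sigma$, we obtain $\|N_t-N^\circ_t\|=o(1)E_t$. The same holds for $M_t-M_t^\circ=S(D_t-\nu I)S^\top$. Averaging gives the other two limits. ∎

## IV. Steady-state regulation

Each lower bound for Gaussian states comes from a choice of $w$. A single choice yields the uncertainty relation and the exact limit for every $n$. We then restrict the actuator to the trap stiffness, and finally drop Gaussianity.

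### A. An uncertainty relation for parametric feedback

Define
$$c_n=\min_{s>0}\Big\{\frac s2+\frac1s+(n-1)\sqrt{1+s^{-2}}\Big\},\qquad\text{so that } c_1=\sqrt2 . \tag{9}$$

**Proposition 3.** *For each $n$ there is a compactly supported $w\in C^1[0,\infty)$ with $w\ge0$ and $\alpha,\beta>0$, such that $\gamma:=\min\{\alpha,(1+r)\beta\}$ satisfies*
$$\sqrt\gamma+(n-1)\sqrt{1+w}\ge c_n\qquad\text{for all } r\ge0 . \tag{10}$$

*Proof.* Consider the $C^1$ function
$$w_0(r)=\begin{cases}1-r/2,& r\le1,\\ 1/(2r),& r\ge1 .\end{cases}$$
Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, with $0\le\chi\le1$ and $|\chi'|\le2$. Take $w=w_0\,\chi(r/\ell)$ with $\ell=2c_n^2\ge4$.

For $r\le1$ we have $w\ge1/2$ and
$$\alpha=2+\tfrac12r(1-r),\qquad(1+r)\beta=2+\tfrac12r(1-r)^2 .$$
So the left side of (10) is at least the expression in (9) at $s=\sqrt2$.

For $1\le r\le\ell$,
$$(1+r)\beta=\frac{(1+r)^2}{2r},\qquad\alpha=(1+r)\beta+\frac{(r+2)(r-1)}{2r}.$$
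So the left side of (10) equals the expression in (9) at $s=\sqrt{2r}$.

For $r\ge\ell$ we have $0\le w\le1/(2r)$ and $2r|w'|\le3/\ell$. Hence $\beta\ge1/2$ and $\alpha\ge(1+r)/2$, which gives $\gamma\ge\ell/2=c_n^2$. ∎

**Theorem 1.** *Consider one oscillator in a Gaussian initial state, with position and momentum detectors of strengths $k_x>0$, $k_p\ge0$ and common efficiency $\eta$. Under any parametric feedback, almost surely, every finite limit point $\bar M$ of $\bar M_T$ as $T\to\infty$ satisfies*
$$\det\bar M\ \ge\ \frac1{2\eta}. \tag{11}$$
*Every finite limit point of $\mathbb E\bar M_T$ also satisfies (11). In particular, $\liminf\bar E_T\ge1/\sqrt{2\eta}$ almost surely.*

*Proof.* Take $w$ from Proposition 3 with $n=1$, so that $\alpha\ge2$ and $\beta\ge2/(1+r)$. For a settled state, (7) gives
$$M+N\ge\frac{2}{1+r}M,\qquad\det M=\nu^2(1+r).$$
For symmetric $2\times2$ matrices, $M/\det M=JM^{-1}J^\top$. Therefore
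$$N^\circ\ge2\nu^2J(M^\circ)^{-1}J^\top-M^\circ .$$
Matrix inversion is operator convex, so the same inequality holds between $\bar N_T^\circ$ and $\bar M_T^\circ$.

A limit point $\bar M$ is positive definite, because the set $\{M>0:\det M\ge1/4\}$ is closed and convex. Taking the trace against $K$ and using Proposition 2, we find
$$0\ge\Big(\frac{2\nu^2}{\det\bar M}-1\Big)\operatorname{tr}(K\bar M).$$
This is (11), since $2\nu^2=1/(2\eta)$.

For any matrix $C>0$, it follows that $\liminf\operatorname{tr}(C\bar M_T)\ge2\sqrt{2\nu^2\det C}$ almost surely. The choice $C=I$ gives the energy bound. By Fatou's lemma, the inequality also holds for $\mathbb E\bar M_T$. Choosing for $C$ the inverse of a limit point of $\mathbb E\bar M_T$ proves (11) for that point. ∎

If the two efficiencies differ, the statement about $\mathbb E\bar M_T$ holds with $\eta$ equal to the larger one. Indeed, the readout of a worse detector is that of a better one plus independent white noise, which the controller is free to add.

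### B. The exact cooling limit

**Theorem 2.** *Consider $n$ identical oscillators in any Gaussian initial state, under position monitoring with strength $k>0$ and efficiency $\eta$.*

*i) Under any parametric feedback, $\liminf\bar E_T\ge c_n/(2\sqrt\eta)$ almost surely.*

*ii) With constant monitoring, there are time-invariant Lipschitz laws $G_t=G(\mu_t)$ whose costs come arbitrarily close to this value.*

*Consequently $\inf\mathcal E=c_n/(2\sqrt\eta)$, which equals $1/\sqrt{2\eta}$ for one oscillator.*

*Proof.* i) Take $w$ from Proposition 3. For a settled state, (7) shows that $\operatorname{tr}M+\operatorname{tr}(I_xN)=\operatorname{tr}(I_x(M+N))+\operatorname{tr}(I_pM)$ equals $\nu$ times
$$\begin{aligned}&\big[\alpha|e_1^x|^2+|f_1^p|^2\big]+\big[\beta|f_1^x|^2+(1+r)|e_1^p|^2\big]\\&\quad+\sum_{l\ge2}\Big(\big[(1+w)|e_l^x|^2+|f_l^p|^2\big]+\big[(1+w)|f_l^x|^2+|e_l^p|^2\big]\Big).\end{aligned}$$
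Apply the arithmetic–geometric mean inequality to each bracket, and then (1) and (10). The result is
$$\operatorname{tr}M^\circ+\operatorname{tr}(I_xN^\circ)\ge2\nu\big(\sqrt\gamma+(n-1)\sqrt{1+w}\big)\ge2\nu c_n .$$
Averaging and Proposition 2 give the claim.

ii) The feedback holds the covariance at a squeezed value and turns the mean toward the first momentum axis. Let $s$ be the minimizer in (9), and put
$$s'=(1+s^{-2})^{-1/2}\le s,\qquad\Lambda=\operatorname{diag}(s,s',\dots,s'),\qquad\Sigma_*=\nu\operatorname{diag}(\Lambda,\Lambda^{-1}).$$
In the variables $z=\Sigma_*^{-1/2}\mu$ and $\Theta=\Sigma_*^{-1/2}\Sigma\Sigma_*^{-1/2}$, equations (3) read
$$dz=Fz\,dt+\Theta R^{1/2}dW,\qquad\dot\Theta=F\Theta+\Theta F^\top+Q-\Theta R\Theta .$$
Here $R=\lambda\operatorname{diag}(\Lambda,0)$, $Q=\lambda\operatorname{diag}(0,\Lambda)$ and $\lambda=\eta k\nu$. Since $(\Sigma_*/\nu)^{1/2}$ is symplectic, $F=\Sigma_*^{-1/2}JG\Sigma_*^{1/2}$ can be any matrix with $JF$ symmetric.

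Let $v$ be the unit vector along the first momentum axis. Write $z=bv+z_\perp$ with $z_\perp\perp v$, and put $y=|z|^2v-bz$. Then $y\perp z$ and $v^\top y=|z_\perp|^2$. Identify $\mathbb R^{2n}$ with $\mathbb C^n$ by $(x,p)\mapsto x+ip$, so that $z^*y$ is imaginary, and define
$$\Omega(z)=\frac{yz^*-zy^*}{|z|^2}-\frac{(z^*y)\,zz^*}{|z|^4},\qquad\Omega(0)=0 .$$
This matrix is skew-Hermitian and satisfies $\Omega(z)z=y$. As a real matrix, it is skew-symmetric and commutes with $J$. It is homogeneous of degree one and smooth away from $0$, hence Lipschitz. For small $\delta>0$ we use the admissible feedback
$$F=\tfrac12(R-Q)+\delta^{-2}\Omega(z). \tag{12}$$

The skew-symmetric part of $F$ does not affect $\Upsilon=\operatorname{tr}\Theta-\ln\det\Theta-2n\ge0$, and
$$\dot\Upsilon=-\operatorname{tr}\big[R(\Theta-I)^2\big]-\operatorname{tr}\big[Q(\Theta-I)^2\Theta^{-1}\big].$$
So $\Theta$ stays in a compact set of positive definite matrices. On that set $\dot\Upsilon\le-c\Upsilon$ for some $c>0$, because $R+Q>0$. Thus $\Theta_t\to I$ at a deterministic exponential rate. The drift of $|z|^2$ is $O(1+|z|^2)$, so the closed loop has a unique global solution.

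The drift of the nonnegative function $|z-\delta v|^2$ is
$$z^\top(R-Q)z+\delta\lambda sb-\frac2\delta|z_\perp|^2+\operatorname{tr}(\Theta R\Theta).$$
Since $z^\top(R-Q)z\le\lambda s(|z_\perp|^2-b^2)$ and $b\le1+b^2$, this is at most
$$-\lambda s(1-\delta)b^2-\Big(\frac2\delta-\lambda s\Big)|z_\perp|^2+\delta\lambda s+\operatorname{tr}(\Theta R\Theta).$$
Integrating and taking expectations gives
$$\limsup_{T\to\infty}\mathbb E\,\overline{b^2}\le\frac{\operatorname{tr}\Lambda}{s}+O(\delta),\qquad\limsup_{T\to\infty}\mathbb E\,\overline{|z_\perp|^2}=O(\delta).$$
Finally, $2E=\operatorname{tr}(\Sigma_*\Theta)+\nu b^2/s+O(|z_\perp|^2)$. Hence
$$\mathcal E\le\frac\nu2\Big[(1+s^{-2})\operatorname{tr}\Lambda+\operatorname{tr}\Lambda^{-1}\Big]+O(\delta)=\nu c_n+O(\delta).\qquad∎$$

For one oscillator, the optimal conditional state is squeezed in momentum, with $\Sigma=\nu\operatorname{diag}(\sqrt2,1/\sqrt2)$. Its mean lies one standard deviation out along the momentum axis. In particular, the constant in (11) cannot be improved.

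Carrying out the minimization in (9) gives $c_n=\frac12(\zeta^2-1)^{3/2}$, where $\zeta$ is the largest real root of $\zeta^3-3\zeta=2(n-1)$. Thus $c_2=3\sqrt3/2$, and $c_n-n\sim\frac34(2n)^{1/3}$ for large $n$. Force feedback corresponds to replacing $c_n$ by $n$. Controlled couplings therefore make the penalty per oscillator vanish as $n\to\infty$, because one squeezed mode carries the mean for all the others.

### C. Stiffness modulation with a pulsed detector

The law (12) uses general quadratic Hamiltonians and a high gain. For one oscillator, neither is needed if the measurement strength can be varied, as it is in [11]. We use an elementary controllability fact. Let $\Phi_t$ solve $\dot\Phi=J\operatorname{diag}(1+u_t,1)\Phi$ with $\Phi_0=I$.

**Proposition 4.** *Fix $\varepsilon>0$. There is an open neighborhood $\mathcal U$ of $I$ in $SL_2(\mathbb R)$ such that, for every $T\ge\pi$, each matrix in $e^{TJ}\mathcal U$ equals $\Phi_T$ for some control with $|u|\le\varepsilon$. For every compact subset of $SL_2(\mathbb R)$ there is an integer $L$ such that all its elements are reached in this way at time $2\pi L$.*

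*Proof.* Take $u=u_0+u_1\cos2t+u_2\sin2t$ on $[0,\pi]$, and $u=0$ afterwards. To first order in $(u_0,u_1,u_2)$,
$$e^{-TJ}\Phi_T=I+J\int_0^\pi u_t\,v_tv_t^\top dt,\qquad v_t=(\cos t,\sin t)^\top .$$
The integral ranges over all symmetric matrices, so the inverse function theorem provides $\mathcal U$. The open sets $\mathcal U^L$ increase with $L$ and cover the connected group $SL_2(\mathbb R)$. This gives the second claim. The control can be chosen smoothly near each target, hence measurably overall. ∎

**Theorem 3.** *Consider one position-monitored oscillator in any Gaussian initial state, and let $\varepsilon>0$. There are a stiffness modulation of depth $\varepsilon$ and a deterministic gate, with one pulse per period after an initial delay, such that*
$$\limsup_{t\to\infty}\mathbb E\,E_t\le\frac1{\sqrt{2\eta}}+\varepsilon .$$

*Proof.* Let $\Sigma_*=\nu\operatorname{diag}(\sqrt2,1/\sqrt2)$, and write $\Sigma^{-1/2}\mu=z=(a,b)^\top$. With the detector off, use Proposition 4 to make $\Sigma$ a multiple of $\Sigma_*$.

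Period $j$ starts with $\Sigma=\sigma_j\Sigma_*$. It opens with a rectangular pulse of duration $\delta$, during which $u=0$ and $\sqrt2\,\nu\eta k\int g\,dt=h$. Let $\Sigma'$ and $z'$ be the values after the pulse, and put $\sigma_{j+1}=\sqrt{\det\Sigma'}/\nu$. In the rest of the period, apply the symplectic map
$$(\sigma_{j+1}\Sigma_*)^{1/2}\,O\,\Sigma'^{-1/2}.$$
Here $O$ rotates $z'$ toward the momentum axis by $\min\{\varphi,\theta\}$, where $\varphi\le\pi/2$ is the angle between $z'$ and that axis. This preserves $|z'|$ and multiplies $|a'|$ by at most $\cos\theta$.

The numbers $\sigma_j$ are deterministic. By (4), they stay in a compact interval fixed by the initial state, and they tend to $1$. For small $\theta$, $h$ and $\delta$, the map above is close to $I$, so Proposition 4 implements it.

Across a pulse, $z'=\Gamma z+\xi$ with $\Gamma$ deterministic and $\xi$ centered, Gaussian and independent of the past. Integrating (3) in the limit $\delta\to0$, $\sigma_j\to1$ gives
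$$\Gamma=\operatorname{diag}\big((1+h)^{1/2},(1+h)^{-1/2}\big),\qquad\operatorname{Cov}\xi=\operatorname{diag}(h,0).$$
Let $A_j=\mathbb Ea^2$ and $B_j=\mathbb Eb^2$ at the start of period $j$. Up to errors $o(1)(1+A_j+B_j)$ as $\delta\to0$ and $j\to\infty$,
$$A_{j+1}\le\cos^2\theta\,\big[(1+h)A_j+h\big],\qquad A_{j+1}+B_{j+1}=(1+h)A_j+h+\frac{B_j}{1+h}.$$
Fix $\theta$, and take $h$ so small that $(1+\sqrt h\cos^2\theta)(1+h)^2\le1+\sqrt h$. Up to the same errors, $U_j=(1+\sqrt h)A_j+B_j$ then satisfies
$$U_{j+1}\le\frac{U_j}{1+h}+h(1+\sqrt h).$$
For $\delta$ small enough given $h$, we conclude that $\limsup B_j\le1+O(\sqrt h)$ and $\limsup A_j=O(h)$. The expected energy at the start of a period is
$$\frac{\nu\sigma_j}{2}\Big[\sqrt2(1+A_j)+\frac{1+B_j}{\sqrt2}\Big],$$
and its upper limit is at most $\sqrt2\,\nu+O(\sqrt h)$.

Within a period, $\frac d{dt}\mathbb EE\le\varepsilon\,\mathbb EE+kg_t/8$. Thus $\limsup\mathbb EE_t\le e^{2\pi\varepsilon}(\sqrt2\,\nu+O(\sqrt h))$. Running the construction with a sufficiently small depth, and then small $h$, proves the claim. ∎

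### D. Stiffness modulation with a constant detector

Experiments usually combine constant weak monitoring with shallow modulation. The oscillation then exposes both quadratures equally to the detector, and the limit is strictly higher.

**Theorem 4.** *Consider one oscillator in any Gaussian initial state, under constant position monitoring of strength $k$ and stiffness modulation of depth $\varepsilon\in(0,1]$.*

*i) There is a constant $C$, depending only on $\eta$, such that every such feedback satisfies, almost surely,*
$$\liminf_{T\to\infty}\bar E_T\ge\frac{\sqrt{10}}{4\sqrt\eta}\cdot\frac1{1+C(\varepsilon+k)} .$$

*ii) For each fixed $\varepsilon$, $\ \inf\mathcal E\le\dfrac4{5\sqrt\eta}+o(1)$ as $k\to0$.*

*Proof of i).* We first find $w$ with $\alpha\beta\ge5/2$. Take $w=14/d$ with $d=(r+4)(r+6)$. Then $\beta=(r^2-4r+38)/d>0$, and expanding (8) gives
$$2d^3\big(\alpha\beta-\tfrac52\big)=832+1584(2-r)+(2-r)^2q(r),$$
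$$q(r)=2r^5+37r^4+262r^3+632r^2-192r-952 .$$
On $[0,2]$ we have $q\ge-967$. The resulting lower bound is a concave quadratic that is positive at both endpoints. On $[2,\infty)$ we have $q\ge q(2)=3944$, and $1584^2<4\cdot832\cdot3944$. So $\alpha\beta>5/2$ everywhere.

Multiply $w$ by $\chi(r/\ell)$ with $\ell$ large. As in Proposition 3, $\beta\ge1/2$ and $\alpha\ge(1+r)/2$ for $r\ge\ell$, so the inequality persists. Since $|e_1||f_1|\ge1$, (7) yields
$$\operatorname{tr}M^\circ+N^\circ_{xx}+N^\circ_{pp}\ge2\nu\sqrt{\alpha\beta}\ge\nu\sqrt{10}. \tag{13}$$
Consider a sequence on which $\bar E_T$ is bounded. By Proposition 2, $\bar N_{xx}\to0$. It remains to show that
$$|\bar N_{pp}|\le C(\varepsilon+k)\bar E_T+o(1). \tag{14}$$

The covariance is bounded in time. Indeed, $Y=\operatorname{tr}\Sigma-\Sigma_{xp}\ge\frac12\operatorname{tr}\Sigma$ satisfies
$$\dot Y+Y=(2+u)\Sigma_{xx}-(1+2u)\Sigma_{xp}+\tfrac k4-\eta k(\Sigma_{xx}^2-\Sigma_{xx}\Sigma_{xp}+\Sigma_{xp}^2),$$
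and the right side is bounded above. Next,
$$\tfrac{d}{dt}\operatorname{tr}\Sigma=-2u\Sigma_{xp}+\tfrac k4+\eta k\det\Sigma-\eta k\,\Sigma_{xx}\operatorname{tr}\Sigma .$$
Averaging, and using $\eta\det\Sigma\to1/4$ and $E\ge1/2$, we obtain
$$\eta k\,\overline{\Sigma_{xx}\operatorname{tr}\Sigma}\le(2\varepsilon+k)\bar E_T+o(1). \tag{15}$$

Now apply Itô's formula to $N_{xp}$. By (6), the Hamiltonian contributes the drift $N_{pp}-(1+u)N_{xx}$. For the measurement terms, write the current covariance as $\sigma SS^\top$, where $\sigma\in[\nu/2,2\nu]$ at large times. With $S$ frozen, the variables $(S^{-1}\mu,S^{-1}\Sigma S^{-\top})$ obey (3) with $K$ replaced by $S^\top KS$. That matrix has norm $k\Sigma_{xx}/\sigma$.

At the points $(z,\sigma I)$, the function $N$ and its first two derivatives are uniformly bounded, since $w$ is smooth with compact support. By (6), it follows that $\|N\|=O(\operatorname{tr}\Sigma)$ and that the measurement contributes a drift $O(k\Sigma_{xx}\operatorname{tr}\Sigma)$. The constants depend only on $\eta$.

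Because $\Sigma$ is bounded, so are $N_{xp}$ and its diffusion coefficient. The total drift of $N_{xp}$ therefore averages to zero almost surely:
$$\bar N_{pp}=\overline{(1+u)N_{xx}}+O\big(k\,\overline{\Sigma_{xx}\operatorname{tr}\Sigma}\big)+o(1).$$
Together with (15), this proves (14). Now i) follows from (13) and Proposition 2.

*Proof of ii).* Take $w=\frac4{15}+\frac13(1-r/4)_+^3$. For $x=r/4\in[0,1]$,
$$15\alpha=24+51x+15x^2+25x^3-20x^4,\qquad15\beta=24-51x+75x^2-65x^3+20x^4 .$$
With $y=2x-1\in[-1,1]$, multiplication gives
$$576-225\alpha\beta=\frac{x^2}{16}\big(261+680y+5670y^2-1580y^3-175y^4-300y^5+100y^6\big).$$
The bracket is at least $261+680y+3615y^2>0$. So $\alpha\beta\le64/25$ on $[0,4]$.

Put $s(r)=\frac58\alpha(\min\{r,4\})\in[1,4]$ and $\phi=\alpha/s+\beta s$. On $[0,4]$ we have $\phi=\frac85+\frac58\alpha\beta\le\frac{16}5$. For $r\ge4$ we have $s=95/24$, and $\phi$ is affine with slope $(19/s-4s)/15<0$. Hence, for some $c>0$,
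$$\phi(r)\le\tfrac{16}5-c\,(r-4)_+ . \tag{16}$$

The feedback runs in cycles of $L$ steering periods followed by $L'$ periods with $u=0$. At the start of a cycle, write $\Sigma=\sigma SS^\top$ with $\mu=\sqrt{\sigma r}\,e_1$. Steering uses the control that, without monitoring, would carry $S$ to $\operatorname{diag}(s^{-1/2},s^{1/2})$, where $s=s(r)$. By Proposition 4, a fixed $L$ suffices for all $S$ with $\|S\|\le\max\{\|S_0\|,3\}$.

Fix $L'$. Within a cycle, monitoring perturbs $\Sigma$ by $O(k)$. It perturbs $\mu$ by a conditionally centered Gaussian vector of covariance $O(k)$. For small $k$, each cycle therefore ends with $\|S\|\le3$, and the scheme can be repeated. In particular $\Sigma$ is bounded, so $\sigma\to\nu$ at a deterministic rate by (4).

Consider the function $\operatorname{tr}M+2N_{xx}$, first along the unmonitored motion. During steering it is $O(1+r)$, with a constant independent of $L'$. During a free period, $N$ rotates by (6), so the average of the function is
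$$\operatorname{tr}(M+N)=\nu\phi(r)+O(|\sigma-\nu|)(1+r).$$
The derivatives of the function are $O(1+|\mu|)$ in $\mu$ and $O(1+|\mu|^2)$ in $\Sigma$. With monitoring, its conditionally expected average over a cycle is thus at most
$$\nu\phi(r)+(1+r)\big[O(1/L')+O_{L'}(\sqrt k)+O(|\sigma-\nu|)\big].$$
Take $L'$ large, then $k$ small, and then late cycles. By (16), this bound is at most $\frac{16}5\nu+o(1)$, uniformly in $r$.

Finally, (5) and $V\ge0$ give $\liminf\mathbb E\bar N_{xx}\ge0$. Hence $2\mathcal E\le\frac{16}5\nu+o(1)$, which is the claim. ∎

In the limit $k\to0$ followed by $\varepsilon\to0$, an ideal detector thus leaves between $0.29$ and $0.30$ phonons. The efficiency threshold for an occupation below one lies between $5/18\approx27.8\%$ and $64/225\approx28.4\%$.

### E. Anharmonic symmetric traps

An anharmonic trap creates non-Gaussian states, so one may ask whether it removes the obstruction. It does not, as long as the trap is symmetric.

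Let $n=1$, and let $\hat\Pi$ be the parity operator. A *symmetric feedback* consists of a causal Hamiltonian that commutes with $\hat\Pi$, possibly with unitary kicks at discrete times that also commute with $\hat\Pi$. We require that (2) have a solution for which $E_t=\operatorname{tr}(\rho_t\hat H_0)$ has locally integrable expectation, and that (2) hold when tested against $\hat\Pi$.

**Theorem 5.** *Under constant position monitoring, for any efficiency, any initial state and any symmetric feedback,*
$$\mathbb E\bar E_T\ge\frac3{2\sqrt5}-\frac8{5kT}.$$
*If $\eta=1$ and the initial state is pure, the infimum of $\mathcal E$ over symmetric feedbacks is $3/(2\sqrt5)$.*

*Proof.* The feedback does not change $\langle\hat\Pi\rangle$, and $[\hat X,[\hat X,\hat\Pi]]=4\hat X^2\hat\Pi$. So (2) gives $\frac d{dt}\mathbb E\langle\hat\Pi\rangle=-\frac k2\mathbb E\langle\hat X^2\hat\Pi\rangle$. Since $|\langle\hat\Pi\rangle|\le1$,
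$$\Big|\frac1T\int_0^T\mathbb E\langle\hat X^2\hat\Pi\rangle\,dt\Big|\le\frac4{kT}. \tag{17}$$

Let $\hat B=\hat H_0+\frac25\hat X^2\hat\Pi$. On even functions, $\hat B$ is an oscillator of frequency $3/\sqrt5$, with lowest level $3/(2\sqrt5)$. On odd functions, it is an oscillator of frequency $1/\sqrt5$, whose lowest odd level is also $3/(2\sqrt5)$. Thus $\hat B\ge3/(2\sqrt5)$, and (17) gives the lower bound.

For $\eta=1$, a pure state stays pure. Let $\psi_+$ and $\psi_-$ be the two lowest eigenvectors just found. At times $0,\delta,2\delta,\dots$, apply a parity-preserving unitary that maps the even and odd parts of the conditional state to multiples of $\psi_+$ and $\psi_-$. Between kicks, use $\hat H_0$. After each kick, $\langle\hat B\rangle=3/(2\sqrt5)$.

Averaged over the record, the evolution for a time $t\le\delta$ is $e^{-it\hat H_0}$ followed by a centered Gaussian displacement of covariance $O(t)$. As $t\to0$, the displaced vector converges to the initial one in mean square for the norm $\|\hat H_0^{1/2}\psi\|$. The convergence is uniform over unit vectors in the span of $\psi_\pm$. Since $0\le\hat B\le2\hat H_0$, we get $\mathbb E\langle\hat B\rangle\le3/(2\sqrt5)+o(1)$ at all times, as $\delta\to0$. By (17), the same bound holds for $\mathcal E$. ∎

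## V. CONCLUSIONS

For a frictionless Gaussian oscillator under position monitoring, the best parametric feedback performs as force feedback does with half the detection efficiency. The purity is pinned at $\sqrt\eta$, as in [11]. The additional cost arises because only back-action can absorb the motion of the conditional mean, and it does so only when the mean stays away from the origin. Pulsing the detector lets shallow stiffness modulation approach the limit, and controlled couplings let many oscillators share the cost. Symmetric anharmonic control lowers the floor for ideal detection from $0.207$ to $0.171$ phonons, but cannot remove it.

We have not determined the exact constant within the interval of Theorem 4, the limit for deep stiffness modulation at constant strength, or the sharp form of Theorem 5 for $\eta<1$. Including friction is the natural next step toward the measurement-driven engines envisaged in [11].
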